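# Exact primal-dual couples for LASSO at first-order cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening tests built on firm non-expansiveness (FNE) need the exact primal-dual solution of a LASSO problem close to the one at hand. Such solutions are usually considered out of reach of iterative solvers. We show that, for every dictionary, a randomized procedure finds an observation $y'$ with $\|y'-y\|\le\varepsilon\|y\|$, together with its exact solution, in $\tilde O(K^2)$ matrix-vector products, where $K=\|y\|/(\lambda\varepsilon)$. The dimensions enter this count only through logarithms, and no margin, condition number or bit length appears. For fixed $K$, the total number of operations is nearly linear in the size of the dictionary. We prove that $\Omega(K^2)$ products are necessary. We also give a polynomial method whose cost depends on $K$ only through $\log K$. Under Gaussian noise, it solves the problem exactly for $y$ itself.

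***Index Terms***— LASSO, screening techniques, backward error, matrix-vector complexity.

## 1. INTRODUCTION

We consider the nonnegative LASSO problem

$$x^\star\in\arg\min_{x\ge0}\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$, with $m,n\ge2$ and $\|a_j\|\le1$. The standard LASSO corresponds to the dictionary $[A,-A]$.

Safe screening [1] certifies that some entries of $x^\star$ vanish before (1) is solved. Several well-known tests [2, 3] start from the exact solution for another value of $\lambda$. Herzet and Malti [4] observed that the exact solution for another *observation* $y'$ serves as well. They also identified the obstacle: a numerical solver typically returns a dual point with a single active constraint, and such a point is usually not optimal for any observation near $y$. They therefore added a slack term to the test. Other safe tests [5, 6] likewise work with inexact solutions.

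This leaves open the question of what it costs to solve a nearby problem exactly. We determine this cost, in matrix-vector products, up to logarithmic factors. It is governed only by $\lambda/\|y\|$ and by the relative distance allowed between $y$ and $y'$ (Theorems 1 and 2). One ingredient is a sphere test that removes a constraint each time it is applied, however small the margins are. It also yields exact solutions for noisy observations with no assumption on the dictionary (Theorem 3).

## 2. SOME CONVEX TOOLS

The dual solution $\theta^\star$ of (1) is the projection of $y/\lambda$ onto $\mathcal D=\{\theta: a_j^T\theta\le1\ \forall j\}$. Let $\mathrm{acts}(\theta)=\{j:a_j^T\theta=1\}$. We call $(x,\theta)$ an *exact couple* if

$$x\ge0,\qquad\theta\in\mathcal D,\qquad\mathrm{supp}(x)\subseteq\mathrm{acts}(\theta).\tag{2}$$

By the KKT conditions, an exact couple is a primal-dual solution for the observation $y'=\lambda\theta+Ax$. Its *backward error* is $\|y'-y\|/\|y\|$. From (2) we get $(\theta-\theta^\star)^T(Ax-Ax^\star)\ge0$, which gives the FNE inequality

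$$\lambda^2\|\theta-\theta^\star\|^2+\|Ax-Ax^\star\|^2\le\|y'-y\|^2.\tag{3}$$

It is convenient to work with a general polyhedral function

$$g(u)=\max_{0\le j\le n}\,(b_j^Tu-h_j),\qquad\|b_j\|\le L,\qquad B=[b_0,\dots,b_n].$$

We call $(u,\pi)$ a *tight pair* of $g$ if $\pi$ is a probability vector supported on indices attaining the maximum at $u$. Then $B\pi\in\partial g(u)$, so any two tight pairs satisfy

$$(u-u')^T(B\pi-B\pi')\ge0.\tag{4}$$

We assume $\lambda<\|y\|$, since otherwise $x^\star=0$. Rescaling $y$, $\lambda$ and $x$ together, we may take $\|y\|=1$. Problem (1) is then associated with

$$b_0=0,\quad h_0=0,\qquad b_j=a_j/\lambda,\quad h_j=1\quad(j\ge1),\qquad L=1/\lambda.\tag{5}$$

**Lemma 1.** *Let $(u,\pi)$ be a tight pair for (5) with $\|u+B\pi\|\le2$. Then $\theta=u/\lambda$ and $x=(\pi(1),\dots,\pi(n))/\lambda$ form an exact couple, with $y'=u+B\pi$.*

All proofs are gathered in section 8. A *product* is a multiplication of a vector by $A$ or $A^T$. An *operation* is an arithmetic operation, comparison, square root, exponential or uniform random draw on real numbers.

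## 3. FNE TESTS AND KNOWN ROUTES TO EXACTNESS

Rearranging (3) gives the safe sphere of [4, Th. 1]:

$$\Big\|\theta^\star-\theta-\frac{y-y'}{2\lambda}\Big\|\le\frac{\|y-y'\|}{2\lambda}.\tag{6}$$

An exact couple thus identifies every zero of a solution for $y'$, and gives a safe test for $y$ with no slack term. The known ways of obtaining one depend on quantities that may be arbitrarily bad.

- Homotopy may visit exponentially many supports [7]. The polynomial bound of [8] assumes a randomly perturbed dictionary.
- Exact quadratic programming is polynomial in the bit length of the data [9], or of the matrices alone [11], the latter by extending Tardos' method [10]. The cost of support recovery in [12] depends on a condition number.
- First-order solvers with screening identify the active set in finite time [5, 13]. The bounds depend on the smallest nonzero margin $1-a_j^T\theta^\star$.

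Maurey's sampling argument [14], applied to $x^\star$, shows that a sparse exact couple with small backward error exists. However, it takes the exact solution as input. Conversely, the known dimension-free product counts, including the recent ones for matrix games [15], concern approximate solutions, which need not satisfy (2).

## 4. THE COST OF AN EXACT COUPLE

For $0<\varepsilon\le1/2$, let

$$K=\frac{\|y\|}{\lambda\varepsilon}.$$

Our main result is the following.

**Theorem 1.** *There is a randomized procedure which, for every $A$, $y$, $\lambda$ and $\varepsilon$, returns with probability at least $0.9$ an exact couple with backward error at most $\varepsilon$, and otherwise reports failure. It uses*

$$O\big(K^2\log n+K\sqrt{\log n}\,\log^2m\big)$$

*products and $(m+n)\,\mathrm{poly}(K,\log mn)$ other operations. The returned $x$ has $O(K^2\log n)$ nonzero entries.*

The atoms may be duplicated or nearly dependent, and the margins may be arbitrarily small. The solution for $y$ itself may be dense. The next result shows that both the product count and the sparsity are optimal up to logarithms.

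**Theorem 2.** *Let $\lambda\le\|y\|/4$, $\varepsilon\le1/8$ and $m>n\ge K^2$. There is a nonempty open set of dictionaries, with atoms of norm less than one, such that:*

*i) for each of them, every exact couple with backward error at most $\varepsilon$ has at least $(K/36)^2$ nonzero entries in $x$;*

*ii) any algorithm, possibly randomized, that accesses $A$ through at most $(K/36)^2-2$ products fails with probability one to return such a couple, for almost every dictionary in the set.*

By (8) below, a safe sphere of radius $\varepsilon\|y\|/\lambda$ costs only $O(K\sqrt{\log n})$ products. Hence relaxing exactness, as done in [4], does save products when only a sphere is wanted. Theorem 1 shows that the price of exactness is nevertheless unrelated to conditioning.

## 5. HALVING AND SKETCHING

We describe the procedure for a general $g$. It returns a tight pair with $\|u+B\pi-y\|\le\varepsilon$. It therefore also covers $\ell_1$-constrained least squares and projection onto a convex hull, both of which have $h=0$.

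Given $c\in\mathbb R^m$ and $\sigma>0$, consider the minimization over probability vectors of

$$\varphi(\pi)=\tfrac12\|B\pi\|^2+\sigma\,\pi^T(h-B^Tc).\tag{7}$$

All minimizers have the same image $w(c,\sigma)=B\pi$. The optimality conditions state that $(c-w(c,\sigma)/\sigma,\ \pi)$ is a tight pair.

The gradient of $\varphi$ is $L^2$-Lipschitz from $\ell_1$ to $\ell_\infty$. Hence $k$ iterations of Nesterov's method with the entropy prox-function [16, Th. 2] give $\hat\pi$ with $\varphi(\hat\pi)-\min\varphi\le4L^2\log(n+1)/k^2$. Each iteration uses $O(1)$ products. The left-hand side is at least $\frac12\|B\hat\pi-w(c,\sigma)\|^2$, so

$$\|B\hat\pi-w(c,\sigma)\|\le L\sqrt{8\log(n+1)}\,/\,k.\tag{8}$$

This bound depends on neither $c$ nor $\sigma$.

Let $\delta=\varepsilon/8$, $T=\lceil\log_2(9\sqrt m)\rceil$ and $d=\lceil C(L/\delta)^2\log(2n+2)\rceil$, where $C$ is a large absolute constant. The procedure has three steps.

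1. *Halving.* Set $c_0=y$. For $s=0,\dots,T$, use (8) to find $\hat w_s\in\mathrm{conv}\{b_j\}$ within $\delta/T$ of $w(c_s,2^s)$, and set $c_{s+1}=c_s-2^{-(s+1)}\hat w_s$. Finally, let $\sigma=2^T$, $\hat w=\hat w_T$ and $\hat u=c_T-\hat w/\sigma$.

2. *Sketching.* Draw $\Phi\in\mathbb R^{d\times m}$ with independent entries uniform on $\{\pm1/\sqrt d\}$. Form the polyhedral function on $\mathbb R^d$
$$\bar g(v)=\sigma\,g(\hat u+\Phi^Tv/\sigma)=\max_j\big((\Phi b_j)^Tv-\sigma(h_j-b_j^T\hat u)\big).$$

3. *Lifting.* Find a tight pair $(v,\pi)$ of $\bar g$ with $\|v+\Phi B\pi-\Phi\hat w\|\le\delta$, as explained in section 6. Return $\pi$ and $u=\hat u+\Phi^Tv/\sigma$.

The same indices attain the maximum in $\bar g(v)$ and in $g(u)$. The output is therefore a tight pair of $g$ for every $\Phi$, and only its backward error is in question.

The difficulty is that $\Phi^T$ may stretch $v$ by a factor as large as $\sqrt m$. Halving compensates for this. Each round halves the scale of the remaining dual correction, at the same cost, and moves the underlying observation by at most $\delta/T$.

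**Lemma 2.** *There is a tight pair $(u^\circ,\pi^\circ)$ of $g$ such that, with $w^\circ=B\pi^\circ$,*

$$\|u^\circ+w^\circ-y\|\le\delta,\qquad\|w^\circ-\hat w\|\le\delta,\qquad\sigma(\hat u-u^\circ)=w^\circ-\hat w.$$

**Lemma 3.** *With probability at least $0.99$ over $\Phi$, every possible output of step 3 satisfies $\|u+B\pi-y\|\le\varepsilon$.*

Step 1 is a form of Allen-Zhu's recursive regularization [17]. Steps 2 and 3 amount to one iteration of the Hessian sketch of Pilanci and Wainwright [18]. Both were designed to produce approximate solutions. What we add is that their combination gives exact complementarity with a small backward error.

## 6. SCREENING WITHOUT A MARGIN

Step 3 uses no product, but it is still an exact problem with $n+1$ arbitrary affine pieces. The next lemma solves it at a cost that does not depend on their conditioning.

**Lemma 4.** *Let $g$ be a polyhedral function on $\mathbb R^d$ as in section 2, let $c\in\mathbb R^d$ and let $0<\delta\le L$. In $n\,\mathrm{poly}(d,\log n,\log(2L/\delta))$ operations, and with probability at least $0.98$, one can find a tight pair $(v,\pi)$ such that $\|v+B\pi-c\|\le\delta$ and $|\mathrm{supp}(\pi)|\le d+1$.*

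The proof tilts the problem at random, which makes its minimum sharp. Margins may remain arbitrarily small after the tilt. We handle them by re-centering with least squares, an idea due to Tardos [10], and then applying a sphere test whose radius is smaller than the largest surviving margin. Clarkson's sampling method [19] makes the cost nearly linear in $n$.

Applied without any sketch, the lemma gives a high-accuracy result.

**Theorem 3.** *Let $A$ be any dictionary.*

*i) With probability at least $0.98$, an exact couple with backward error at most $\varepsilon$ is found in $n\,\mathrm{poly}(m,\log n,\log K)$ operations.*

*ii) Let $y\sim\mathcal N(y_0,\nu^2I)$, with $y_0$ and $\lambda$ fixed, and let $0<\xi<1$. With probability at least $0.98-\xi$, an exact primal-dual solution for $y$ itself is found in*

$$n\,\mathrm{poly}\Big(m,\ \log n,\ \log\Big(2+\frac{\|y\|}{\lambda}+\frac{\|y\|}{\nu\xi}\Big)\Big)$$

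*operations.*

Some dependence on $\|y\|/\lambda$ should be expected. Take integer vectors $p_j$ of norm at most $M$, and set $a_j=(4\lambda,\ p_j/(2M))$ and $y=(1,0)$. If $0\in\mathrm{conv}\{p_j\}$, the first entry of $\lambda\theta^\star$ is at most $1/4$. Otherwise $\lambda\theta^\star\to y$ as $\lambda\to0$. By (3), a bound independent of $\lambda$ would decide this linear feasibility problem in $\mathrm{poly}(m,n)$ operations, which is a version of Smale's ninth problem [20].

## 7. CONCLUSIONS

We showed that the exact couples required by FNE tests can be computed for every dictionary with $\tilde O(K^2)$ products, and that $\Omega(K^2)$ products are needed. The output is an exact LASSO solution, with all its zeros and its dual certificate, for an observation close to the given one.

The results are stated in real arithmetic. We did not study bit lengths, optimize the polynomial in Lemma 4, or run simulations. We do not know whether a deterministic method can match the product count of Theorem 1.

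## 8. APPENDIX

**Proof of Lemma 1:** We have $g(u)\ge0$. Suppose $g(u)>0$. Then $\pi(0)=0$, so $u^TB\pi=1+g(u)>1$. This contradicts $u^TB\pi\le\frac14\|u+B\pi\|^2\le1$. Hence $g(u)=0$, which means $\theta\in\mathcal D$. Tightness then gives $a_j^T\theta=1$ whenever $x(j)>0$. Finally, $Ax=B\pi$. $\square$

**Proof of Lemma 2:** Let $w_s=w(c_s,2^s)$ and $u_s=c_s-2^{-s}w_s$. These come from tight pairs, and $u_0+w_0=y$. Multiplying the definition of $c_{s+1}$ by $2^{s+1}$ gives

$$2^{s+1}(u_{s+1}-u_s)+(w_{s+1}-w_s)=w_s-\hat w_s.$$

By (4), the two differences on the left have a nonnegative inner product. Replacing $2^{s+1}$ by $1$ therefore cannot increase the norm:

$$\|(u_{s+1}+w_{s+1})-(u_s+w_s)\|\le\|w_s-\hat w_s\|\le\delta/T.$$

Take $u^\circ=u_T$ and $w^\circ=w_T$. Summing over $s<T$ gives the first claim. The other two follow from the definitions of $\hat w$ and $\hat u$. $\square$

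**Proof of Lemma 3:** The matrix deviation inequality [21] states that, for every bounded $\mathcal T\subset\mathbb R^m$,

$$\mathbb E\sup_{p\in\mathcal T}\big|\|\Phi p\|-\|p\|\big|\le\frac{C_0}{\sqrt d}\ \mathbb E\sup_{p\in\mathcal T}|\omega^Tp|,$$

where $\omega$ is standard Gaussian and $C_0$ is an absolute constant. For $\mathcal T=\mathrm{conv}\{b_j\}-\mathrm{conv}\{b_j\}$, the last expectation is at most $2L\sqrt{2\log(2n+2)}$. By Markov's inequality, if $C$ is large enough then with probability at least $0.99$

$$\big|\|\Phi p\|-\|p\|\big|\le\delta\quad\text{for all }p\in\mathcal T.\tag{9}$$

Assume (9). Let $p=B\pi-w^\circ$ and $z=w^\circ-\hat w$. Both lie in $\mathcal T$. By Lemma 2, $\|z\|\le\delta$, and so $\|\Phi z\|\le2\delta$. Step 3 and Lemma 2 give

$$v=\zeta-\Phi p-\Phi z\quad\text{with }\|\zeta\|\le\delta,\qquad\sigma(u-u^\circ)=z+\Phi^Tv.$$

Applying (4) to $(u,\pi)$ and $(u^\circ,\pi^\circ)$ yields $z^Tp+v^T\Phi p\ge0$. Therefore

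$$\|\Phi p\|^2\le z^Tp+(\zeta-\Phi z)^T\Phi p\le\delta(\|\Phi p\|+\delta)+3\delta\|\Phi p\|.$$

It follows that $\|\Phi p\|\le5\delta$, hence $\|p\|\le6\delta$ and $\|v\|\le8\delta$. The Frobenius norm of $\Phi$ is $\sqrt m$ and $\sigma\ge9\sqrt m$, so

$$\|u-u^\circ\|\le(\delta+8\sqrt m\,\delta)/\sigma\le\delta.$$

We conclude that $\|u+B\pi-y\|\le\|u-u^\circ\|+\|p\|+\|u^\circ+w^\circ-y\|\le8\delta$. $\square$

**Proof of Lemma 4:** We use two classical results.

*(E) Ellipsoid method* [22, Th. 2.4]. Consider a convex function on a ball or a standard simplex of dimension $k$, with values in an interval of length $V$. A point whose value is within $\alpha V$ of the minimum is found with $\mathrm{poly}(k,\log(1/\alpha))$ operations and evaluations of the function and a subgradient.

*(C) Clarkson's iterative method* [19]. Consider a linear program with $k$ variables and $N$ constraints, together with some base constraints kept in every subproblem. Suppose every subproblem has a unique optimum. After an expected $O(k\log N)$ rounds, the method finds $O(k^2)$ constraints whose optimum satisfies all the others. Each round solves one subproblem of that size and scans the $N$ constraints.

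Replacing $g(v)$ by $g(Lv)/L^2$, we may assume $L=1$. Let $\beta=\delta/4$ and $\eta=\beta^2/(4d)$.

*a) Reduction to a linear program.* Let $v^\circ$ minimize $g(v)+\frac12\|v-c\|^2$. Then $w^\circ=c-v^\circ$ lies in $\partial g(v^\circ)$, so $\|w^\circ\|\le1$. Apply (E) on the unit ball around $c$, where the objective varies by at most $3$. By strong convexity, we obtain $\hat v$ with $\|\hat v-v^\circ\|\le\eta$. Let $\hat w=c-\hat v$, so that $\|\hat w\|\le1$ and $\|\hat w-w^\circ\|_1\le\sqrt d\,\eta\le\beta/4$.

Draw $t$ uniformly in $[-\beta/(4d),\beta/(4d)]^d$, so that $\|t\|_1\le\beta/4$. Define

$$G(v)=g(v)-(\hat w+t)^Tv+\beta\|v-\hat v\|_\infty.$$

The subgradient inequality at $v^\circ$ gives $g(v)\ge g(\hat v)+(w^\circ)^T(v-\hat v)-2\eta$. Hence

$$\begin{aligned}G(v)-G(\hat v)&\ge-2\eta+\tfrac{3\beta}4\|v-\hat v\|_\infty-t^T(v-\hat v)\\&\ge-2\eta+\tfrac\beta2\|v-\hat v\|_\infty.\end{aligned}\tag{10}$$

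Every minimizer of $G$ is therefore within $4\sqrt d\,\eta/\beta\le\beta$ of $\hat v$.

The function $G$ is the maximum of $2d(n+1)$ affine pieces, with slopes $b_j-\hat w\pm\beta e_k-t$. We add $2d$ *base pieces*

$$v\mapsto G(\hat v)-3\eta+\big(\pm\tfrac{3\beta}4e_k-t\big)^T(v-\hat v).$$

By (10), they lie strictly below $G$ and their maximum is coercive. Denote all $N=2d(n+2)$ pieces by $\ell_i$. Their slopes have norm at most $3$ and take the form $p_i-t$, where $p_i$ does not depend on $t$. For a set $J$ of pieces, let $G_J=\max_{i\in J}\ell_i$.

*b) Sharpness.* For each nonempty set of at most $d$ points $p_i$, fix a hyperplane containing it. There are at most $N^d$ such hyperplanes. A unit normal has an entry of magnitude at least $1/\sqrt d$, so $t$ lies within $\gamma$ of a given hyperplane with probability at most $4\gamma d^{3/2}/\beta$. Take

$$\gamma=\frac{\beta}{400\,d^2N^d}.$$

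With probability at least $0.99$, $t$ is farther than $\gamma$ from all these hyperplanes. We assume this from now on.

Let $J$ contain the base pieces, let $v^\star$ minimize $G_J$, and let $J^\star\subseteq J$ be the set of pieces active at $v^\star$. Optimality means that $t\in Q=\mathrm{conv}\{p_i:i\in J^\star\}$. By Carathéodory's theorem, every boundary point of $Q$ in $\mathbb R^d$ is a convex combination of at most $d$ points $p_i$. Thus $Q$ contains the ball of radius $\gamma$ around $t$. For every $I$ with $J^\star\subseteq I\subseteq J$, this gives

$$G_I(v)\ge G_I(v^\star)+\gamma\|v-v^\star\|\quad\text{for all }v.\tag{11}$$

In particular, $v^\star$ is unique.

*c) Exact minimization of $G_J$ by screening.* We maintain a set $I$ with $J^\star\subseteq I\subseteq J$, starting from $I=J$. Let

$$\mathrm{spr}(v)=\max_{i\in I}\ell_i(v)-\min_{i\in I}\ell_i(v).$$

Compute a minimizer $(v_I,\mu_I)$ of $\sum_{i\in I}(\ell_i(v)-\mu)^2$ by linear algebra, and set $\Delta=\mathrm{spr}(v_I)$. For fixed $v$, the minimum of this sum over $\mu$ lies between $\mathrm{spr}(v)^2/2$ and $|I|\,\mathrm{spr}(v)^2/4$. Hence

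$$\mathrm{spr}(v)\ge\Delta/|I|\quad\text{for all }v.\tag{12}$$

Some convex combination of the pieces in $J^\star$ is constant and equal to $G_I(v^\star)$. Evaluating it at $v_I$ gives $G_I(v^\star)\ge\min_{i\in I}\ell_i(v_I)$. By (11), $\|v_I-v^\star\|\le\Delta/\gamma$. If $\Delta=0$, we have found $v^\star$.

Otherwise, let $r=\Delta/(7|I|)$. On the ball of radius $\Delta/\gamma$ around $v_I$, the function $G_I$ varies by at most $6\Delta/\gamma$. Apply (E) there with $\alpha=\gamma^2/(42|I|)$, which does not depend on $\Delta$. We obtain $\tilde v$ with $G_I(\tilde v)-G_I(v^\star)\le\gamma r$, so $\|\tilde v-v^\star\|\le r$ by (11).

Since $G_I-\ell_i$ is $6$-Lipschitz, the following test is safe:

$$G_I(\tilde v)-\ell_i(\tilde v)>6r\ \Longrightarrow\ i\notin J^\star.$$

By (12), $\mathrm{spr}(\tilde v)\ge7r$, so the test removes at least one piece from $I$. After at most $|J|$ rounds we have $\Delta=0$. The total cost is $\mathrm{poly}(|J|,d,\log(1/\gamma))$, where $\log(1/\gamma)=O(d\log N+\log(1/\beta))$.

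*d) Conclusion.* Apply (C) to the program $\min\{\mu:\ell_i(v)\le\mu\ \forall i\}$, solving the subproblems by c). Stop if the cost exceeds $100$ times the bound on its expectation. With overall probability at least $0.98$, we obtain a set $J$ of $O(d^2)$ pieces and a minimizer $v^\star$ of $G_J$ with $G_J(v^\star)=G(v^\star)$. Thus $v^\star$ minimizes $G$.

No base piece is active at $v^\star$. Each active piece of $J$ therefore comes from an index $j$ attaining the maximum in $g(v^\star)$. Since $0$ is a convex combination of the slopes of these pieces, the convex hull of the corresponding $b_j$ contains a point within $\beta+\|t\|\le2\beta$ of $\hat w$.

Applying (E) on the simplex over these $O(d^2)$ indices gives $\pi$ with $\|B\pi-\hat w\|\le3\beta$. Carathéodory's reduction shrinks its support to at most $d+1$ indices without changing $B\pi$. The pair $(v^\star,\pi)$ is tight, and

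$$\|v^\star+B\pi-c\|\le\|v^\star-\hat v\|+\|B\pi-\hat w\|\le4\beta=\delta.\qquad\square$$

**Proof of Theorem 1:** Run the procedure of section 5 on (5), for which $L/\delta=8K$.

By (8), step 1 uses $O(T^2K\sqrt{\log n})$ products. Step 2 uses $d+1$ products, to form $\Phi B$ and $B^T\hat u$. Step 3 is carried out by Lemma 4, the slopes of $\bar g$ having norm at most $\sqrt m\,L$. All work other than products takes $(m+n)\,\mathrm{poly}(K,\log mn)$ operations.

With probability at least $0.97$, Lemmas 3 and 4 give a tight pair with $\|u+B\pi-y\|\le\varepsilon$ and $|\mathrm{supp}(\pi)|\le d+1$. Lemma 1 turns it into the required couple. Two more products suffice to check (2) and the backward error, so any failure is detected. $\square$

**Proof of Theorem 2:** *i)* After scaling and rotation, let $y=e_0$, where $e_0,\dots,e_n$ are orthonormal. Consider first the atoms $a_j=2\lambda e_0+\frac12e_j$, whose squared norm is at most $1/2$. Let $x^\star$ have all its entries equal to

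$$\tau=\frac{\lambda}{4\lambda^2n+1/4}\in\Big[\frac1{8\lambda n},\frac1{4\lambda n}\Big].$$

Then $a_j^T(y-Ax^\star)=\lambda$ for all $j$, so $x^\star$ solves (1). The component of $Ax^\star$ along $e_0$ is $2\lambda n\tau\ge1/4$. Its orthogonal component has norm $\sqrt n\,\tau/2\le\varepsilon/8$.

Let $(x,\theta)$ be an exact couple with backward error at most $\varepsilon$. By (3), $\|Ax-Ax^\star\|\le\varepsilon$. Looking at the two components separately gives

$$2\lambda\|x\|_1\ge\tfrac14-\varepsilon\ge\tfrac18,\qquad\tfrac12\|x\|\le\tfrac98\varepsilon.$$

Hence $|\mathrm{supp}(x)|\ge\|x\|_1^2/\|x\|^2\ge(K/36)^2$.

This bound persists in a neighborhood of $A$. Otherwise, take a sequence of counterexamples whose dictionaries converge to $A$. The couples are bounded, because $\|\lambda\theta\|\le\|y'\|$ and $\lambda\|x\|_1=\lambda\theta^TAx\le\|y'\|^2/4$. Conditions (2) and the bound on the backward error pass to the limit, and the support size cannot increase in the limit. A limit point would thus be a counterexample for $A$.

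*ii)* We show that if an algorithm makes at most $q$ products and outputs $\theta$, then

$$|\mathrm{acts}(\theta)|\le q+1\quad\text{for almost every }A.\tag{13}$$

Together with i), this proves the claim. By Fubini's theorem, we may assume that the algorithm is deterministic. Gaussian measure and Lebesgue measure have the same null sets, so we may take $A$ standard Gaussian and use the usual conditioning argument for adaptive products (see, e.g., [23]).

Append the product $A^T\theta$ to the algorithm, and fix a set $I$ of $q+2$ indices. Let $W\subseteq\mathbb R^I$ be the span of the restrictions to $I$ of the products with $A^T$ obtained so far. We prove by induction that, almost surely, the all-ones vector $\mathbf 1$ never belongs to $W$.

Consider a product $A^Tu$ preceded by $q_1$ products with $A$ and $q_2$ products with $A^T$, where $q_1+q_2\le q$. Let $P_1$ and $P_2$ be the projectors onto the orthogonal complements of the corresponding query vectors. Given the past, $A$ is distributed as a fixed matrix plus $P_2ZP_1$, with $Z$ standard Gaussian.

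If $P_2u=0$, then $W$ does not change. Otherwise, $(A^Tu)_I$ is Gaussian with covariance $\|P_2u\|^2(P_1)_{II}$, whose rank is at least $|I|-q_1\ge q_2+2$. This vector almost surely avoids the subspace $W+\mathbb R\mathbf 1$, whose dimension is at most $q_2+1$. Adding it to $W$ therefore keeps $\mathbf 1$ outside $W$.

At the end, $(A^T\theta)_I\in W$, so $I\not\subseteq\mathrm{acts}(\theta)$. A union over the finitely many sets $I$ gives (13). $\square$

**Proof of Theorem 3:** *i)* Apply Lemma 4 to (5) with $d=m$, $c=y$ and $\delta=\varepsilon$, and then apply Lemma 1.

*ii)* For each set $I$ of linearly independent atoms, including the empty set, let

$$x_I(y)=(A_I^TA_I)^{-1}(A_I^Ty-\lambda\mathbf 1).$$

This vector, padded with zeros, solves (1) if and only if $n$ affine functions of $y$ are nonnegative. These are its own entries and the slacks $\lambda-a_j^T(y-A_Ix_I(y))$ for $j\notin I$.

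There are at most $(n+1)^{m+1}$ such functions in total, and each nonconstant one vanishes on a fixed hyperplane. The vector $y$ lies within $\rho$ of a given hyperplane with probability at most $\rho/\nu$. With $\rho=\nu\xi/(n+1)^{m+1}$, it is farther than $\rho$ from all of them with probability at least $1-\xi$.

Apply i) with $\varepsilon=\min(1/2,\rho/\|y\|)$. This gives an exact couple $(x,\theta)$ for some $y'$ within $\rho$ of $y$. By Carathéodory's reduction for cones, we may shrink the support of $x$ to a linearly independent set $I$ without changing $Ax$. The couple remains exact, so the restriction of $x$ to $I$ equals $x_I(y')$.

The $n$ functions attached to $I$ are therefore nonnegative at $y'$. None of them changes sign between $y'$ and $y$. Hence $x_I(y)$ solves (1), with dual solution $(y-A_Ix_I(y))/\lambda$. $\square$
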